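# A short proof of the consistency of a subsampling test for variable selection in neural network regression with dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The subsampling test of La Rocca and Perna (2005) for the relevance of inputs to a neural network is considered, for stationary strongly mixing data and an asymptotically normal estimator of the weights. A short proof is given that the test has the nominal asymptotic level if its null limit is nondegenerate, and power tending to one if the relevance measure has an integrable envelope. The power follows from a single application of Markov's inequality. Under moment and stability conditions, the asymptotic normality of the estimator is also proved directly, both for a root of the estimating equation and for a recursive estimator that converges almost surely. No uniform law of large numbers, subsampling theorem or stochastic approximation theorem is quoted.

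*Keywords:* Neural networks; Strong mixing; Subsampling; Recursive estimation

## 1. Introduction

The weights of a neural network are hard to interpret, so the relevance of an input is usually judged from the derivatives of the fitted function. White and Racine (2001) turned this idea into a test for independent observations. La Rocca and Perna (2005), hereafter LP, extended the test to mixing data and calibrated it by subsampling. Their main result (LP, Theorem 3) states that the test has the correct asymptotic level and is consistent.

The proof in LP rests on several general results. These are the limit theory for recursive estimators of Kuan and White (1994), two uniform laws of large numbers, a theorem on quadratic forms, and a subsampling theorem of Politis et al. (1999). For the power, LP follow the standard argument of that book, which finds the limit of the rescaled subsampling distribution under the alternative and then the limit of its quantile.

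This paper has two purposes. The first is to shorten the analysis of the test. Under the alternative, no limit theory for the blocks is needed. A statistic computed on $b$ observations has mean $O(b)$ however poorly the network is trained, so the critical value is $O_p(b)$, while the full statistic is of order $T$. Under the null, two values of the subsampling distribution function suffice. They are controlled by the variance bound of Carlstein (1986) and Politis and Romano (1994), which we reproduce.

The second purpose is to avoid leaving the difficulty in a citation about the estimator. We show that a single change of variable reduces the recursive estimator to a weighted sum. Beyond elementary probability, the whole argument uses only the ergodic theorem and the classical covariance inequality and central limit theorem for mixing sequences.

The devices involved have precedents. Moment bounds on resampling quantiles are familiar for permutation tests (Kim et al., 2022, inter alia). Our local use of the ergodic theorem is the argument of Wald (1949) and of Newey and McFadden (1994, Lemma 4.3). Recursive estimators were represented as weighted sums by Kersting (1977) and Ruppert (1982), and studied under mixing by Borodin (1979). Our change of variable is a finite-window form of the perturbation methods of Kushner (1984) and Benveniste et al. (1990). Li and Wu (2026) also obtain pathwise contraction from the ergodic theorem, for least squares with constant gain.

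Section 2 gives the model and the estimators, and Section 3 the relevance measures. Section 4 treats the limit law of the statistic and explains how our hypotheses relate to those printed in LP. Section 5 contains the main theorem and Section 6 some final comments. Proofs are collected in Appendix A.

## 2. The process and the network model

Let $Y_t=g(X_t)+\epsilon_t$, where $E(\epsilon_t\mid X_t)=0$ and $X_t$ lies in a compact set $\mathcal X\subset\mathbb R^d$. Put $Z_t=(Y_t,X_t)$. Let $\alpha_k$ be the supremum of $|\Pr(E\cap F)-\Pr(E)\Pr(F)|$ over all $t$, $E\in\sigma(Z_s:s\le t)$ and $F\in\sigma(Z_s:s\ge t+k)$.

**Assumption A (Process).** The sequence $Z_t$ is stationary and, for some $p\ge4$, $\|Y_t\|_p<\infty$ and $\sum_k\alpha_k^{1-2/p}<\infty$.

The series converges under the mixing size $-p/(p-2)$ assumed in LP.

The function $g$ is represented by a network
$$f(x,\theta)=c_0+\sum_{k=1}^r c_k\,\phi\Big(a_{k0}+\sum_{j=1}^d a_{kj}x_j\Big)$$
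with logistic or hyperbolic tangent activation $\phi$. The weight vector $\theta$ ranges over a compact set $\Theta\subset\mathbb R^\nu$, and its true value $\theta^*$ is an interior point.

An estimator $\hat\theta_T$ is a measurable function of $Z_1,\dots,Z_T$ with values in $\Theta$. Given an estimating function $\psi$ with values in $\mathbb R^\nu$, LP introduce two estimators. One is a root of
$$\sum_{t=1}^T\psi(Z_t,\theta)=0,\tag{1}$$
and the other is given by the recursion
$$\hat\theta_t=\hat\theta_{t-1}+t^{-1}\psi(Z_t,\hat\theta_{t-1}).\tag{2}$$
We treat both.

## 3. Relevance measures

The relevance of the inputs $\{x_i,\ i\in I_0\}$ is measured by $m^*=E\,m(X_1,\theta^*)$ for a chosen function $m$. The leading example is
$$m(x,\theta)=\sum_{i\in I_0}f_i(x,\theta)^2,\qquad f_i=\partial f/\partial x_i.\tag{3}$$
Under the null hypothesis $m(x,\theta^*)=0$ for all $x$, and under the alternative $m^*>0$. The test statistic is
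$$S_T=T\hat m_T=\sum_{t=1}^T m(X_t,\hat\theta_T).$$

## 4. The limit law of the test statistic

Throughout, $\nabla$ denotes differentiation in $\theta$.

**Assumption B (Relevance measure).**

(i) $m(x,\theta)$ is measurable in $x$ and twice continuously differentiable in $\theta$.

(ii) Under the null, $m(x,\theta^*)=0$ for all $x$.

(iii) Under the null, $\nabla m(x,\theta^*)=0$ for all $x$.

(iv) $E\sup_\theta|\nabla^2m(X_1,\theta)|<\infty$.

The measure (3) satisfies B, being a sum of squares of smooth functions on a compact set.

The only property of the estimator that enters the analysis of the test, here as in LP, is
$$\sqrt T(\hat\theta_T-\theta^*)\xrightarrow{d}\mathcal N(0,C^*)\quad\text{for some matrix } C^*.\tag{4}$$

**Theorem 1.** *Assume A, B and (4). Let $\omega_1,\dots,\omega_\nu$ be the eigenvalues of $M^*C^*$, where $M^*=\frac12E\nabla^2m(X_1,\theta^*)$. Under the null,*
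$$S_T\xrightarrow{d}\sum_{i=1}^\nu\omega_iW_i^2,$$
*where the $W_i$ are independent standard normal variables.*

**Proof.** Given in Appendix A.

LP take (4) from Kuan and White (1994). We derive it from the following conditions.

**Assumption C (Estimator).**

(a) $\psi(z,\theta)$ is measurable in $z$ and continuously differentiable in $\theta$. For $\theta$ near $\theta^*$,
$$|\nabla\psi(z,\theta)-\nabla\psi(z,\theta^*)|\le h_1(|\theta-\theta^*|)\,h_2(z),$$
where $h_1(u)\to0$ as $u\to0$ and $h_2(Z_1)\in L^2$.

(b) $\theta^*$ is the only zero of $E\psi(Z_1,\cdot)$ in $\Theta$. Moreover $\psi(Z_1,\theta^*)\in L^p$ and $\nabla\psi(Z_1,\theta^*)\in L^2$. All eigenvalues of $H=E\nabla\psi(Z_1,\theta^*)$ have real part less than $-1/2$.

(c) One of the following holds.

- *Root:* $\hat\theta_T$ solves (1) with probability tending to one, and $E\sup_\theta|\psi(Z_1,\theta)|<\infty$.
- *Recursion:* almost surely, (2) holds for all large $t$ and $\hat\theta_t\to\theta^*$.

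**Proposition 2.** *Assumptions A and C imply (4).*

**Proof.** Given in Appendix A.

Assumption C differs from the version printed in LP in three respects. They concern only Proposition 2, since Theorems 1 and 3 apply to every estimator satisfying (4).

Firstly, two misprints are corrected. LP write $\nabla^2m$ for $\nabla\psi$ in the eigenvalue condition, which the measure (3) could then never satisfy. They also describe the gains as integers, whereas the gain belonging to their covariance formula is $1/t$.

Secondly, the moments are made explicit. The conditions on $\psi$ itself follow from the boundedness of $\psi$ invoked in LP's proof. The condition $h_2(Z_1)\in L^2$ is not printed in LP. For least squares, where $\psi=(y-f)\nabla f$, all the moment conditions in C follow from A.

Thirdly, convergence of the recursion is assumed, because it does not follow from (a) and (b). To see this, take independent data, $\nu$ even, $\Theta=\{|\theta|\le2\}$ and
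$$\psi(z,\theta)=J\theta+\chi(\theta)(\zeta(z)-\theta).$$
Here $J$ is skew-symmetric and orthogonal, and $\zeta(Z_1)$ is bounded, centred and nonconstant. The function $\chi$ is smooth, equals $1$ near $0$, and vanishes for $|\theta|\ge1$. Conditions (a) and (b) hold with $\theta^*=0$ and $H=J-I$. Yet $|\hat\theta_0|=1$ gives $|\hat\theta_t|^2=\prod_{s\le t}(1+s^{-2})\in[1,4]$ for all $t$. With $m=|\theta|^2$, which satisfies B, the test below rejects a true null whenever $T>4b$. For a root of (1), no convergence is assumed.

## 5. The subsampling test

Let $N=T-b+1$. For $1\le t\le N$, let $S_{b,t}$ be the statistic $S_b$ computed from $Z_t,\dots,Z_{t+b-1}$, with the weights estimated on that block. For a level $\alpha\in(0,1)$, define
$$\hat G(x)=\frac1N\sum_{t=1}^N I(S_{b,t}\le x),\qquad \hat g=\inf\{x:\hat G(x)\ge1-\alpha\}.$$
The test rejects when $S_T>\hat g$.

**Theorem 3.** *Assume A and B, and assume C or just (4). Let $b\to\infty$ and $b/T\to0$.*

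*(a) Under the null, if the $\omega_i$ are not all zero, then $\Pr\{S_T>\hat g\}\to\alpha$.*

*(b) Under the alternative, if $\mu=E\sup_\theta|m(X_1,\theta)|<\infty$, then $\Pr\{S_T>\hat g\}\to1$. Moreover, for all $1\le b\le T$,*
$$\Pr\{S_T\le\hat g\}\le\Pr\{\hat m_T\le m^*/2\}+\frac{2\mu}{\alpha m^*}\,\frac bT.\tag{5}$$

**Proof.** Given in Appendix A.

The proviso in (a) is tacit in LP, whose proof uses the continuity of the limit law. It cannot be omitted, since $m\equiv0$ satisfies B and never leads to rejection.

## 6. Concluding remarks

The proof shows what each half of Theorem 3 requires. Once (4) is known, the level needs only $\alpha_k\to0$. The power needs only ergodicity, continuity of $m$ in $\theta$, $\mu<\infty$, consistency of the full-sample estimator and $b/T\to0$.

In particular, the power tends to one even if $b$ stays bounded or the block estimates are arbitrary points of $\Theta$. This is useful for networks, whose training on short blocks may be unreliable. Accurate training on the blocks matters only for the level.

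## Appendix A. Proofs

We use three classical facts.

**(F1)** *Ergodic theorem.* A stationary strongly mixing sequence is ergodic. Hence the time averages of an integrable function of $(Z_t,\dots,Z_{t+K})$ converge almost surely to its mean. They also converge in $L^2$ if the function is in $L^2$.

**(F2)** *Davydov (1968).* If $U,V\in L^p$ are real functions of $Z_t$ and $Z_{t+k}$ respectively, with $k\ge1$, then $|\mathrm{Cov}(U,V)|\le12\,\alpha_k^{1-2/p}\|U\|_p\|V\|_p$.

**(F3)** *Ibragimov (1962), with the Cramér–Wold device.* Under A, if $\xi_t=\xi(Z_t)$ is a centred vector in $L^p$, then $n^{-1/2}\sum_{t\le n}\xi_t\xrightarrow{d}\mathcal N(0,\Sigma)$. Here $\Sigma=\lim n^{-1}\mathrm{Var}\sum_{t\le n}\xi_t$, which may be singular.

Write $e_t=\hat\theta_t-\theta^*$. For a function $F(z,\theta)$, write $\langle F\rangle_T(\theta)=T^{-1}\sum_{t\le T}F(Z_t,\theta)$.

**Lemma A.1.** *Let $F$ be measurable in $z$ and continuous in $\theta$, with an integrable envelope on a neighbourhood of $\theta_0$ in $\Theta$. For each $\eta>0$ there is $\delta>0$ such that, almost surely for all large $T$,*
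$$\sup_{\theta\in\Theta,\ |\theta-\theta_0|\le\delta}|\langle F\rangle_T(\theta)-EF(Z_1,\theta_0)|<\eta.$$

**Proof.** By (F1), the upper limit of the left side is at most $E\sup_{|\theta-\theta_0|\le\delta}|F(Z_1,\theta)-F(Z_1,\theta_0)|$. This tends to zero with $\delta$, by dominated convergence. □

If the lemma applies at $\theta^*$ and $e_T\to0$ in probability, then $\langle F\rangle_T(\theta^*+ue_T)\to EF(Z_1,\theta^*)$ in probability, uniformly in $u\in[0,1]$. The segment involved lies in $\Theta$ with probability tending to one.

**Proof of Theorem 1.** By B(ii), B(iii) and Taylor's formula, with probability tending to one,
$$S_T=(\sqrt Te_T)'\Big[\int_0^1(1-u)\langle\nabla^2m\rangle_T(\theta^*+ue_T)\,du\Big](\sqrt Te_T).$$
The bracket tends to $M^*$ in probability by Lemma A.1. By (4), $S_T\xrightarrow{d}W'C^{*1/2}M^*C^{*1/2}W$ with $W\sim\mathcal N(0,I)$. This symmetric matrix has the same eigenvalues as $M^*C^*$, and an orthogonal diagonalization gives the result. □

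**Proof of Proposition 2.** Put $\xi_t=\psi(Z_t,\theta^*)$ and let $\Sigma$ be as in (F3).

*The root.* By Lemma A.1 with $F=\psi$, each $\theta_0\ne\theta^*$ has a neighbourhood that almost surely contains no root of (1) for large $T$. Finitely many such neighbourhoods cover the part of $\Theta$ outside any open ball around $\theta^*$. Hence $e_T\to0$ in probability. Expanding (1) and applying the lemma to $\nabla\psi$ gives, with probability tending to one,
$$0=T^{-1/2}\sum_{t\le T}\xi_t+(H+o_p(1))\sqrt Te_T.$$
By (F3), (4) holds with $C^*=H^{-1}\Sigma (H^{-1})'$.

*The recursion.* Fix $\frac12<\gamma<\lambda<1$ such that all eigenvalues of $H$ have real part less than $-\lambda$. Replace the Euclidean norm by the equivalent norm $x\mapsto\sup_{s\ge0}e^{\lambda s}|e^{sH}x|$. In the associated operator norm, $u^H=e^{H\log u}$ satisfies $|u^H|\le u^{-\lambda}$ for $u\ge1$. We compare $e_n$ with
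$$\ell_n=\sum_{t=1}^n(n/t)^H\xi_t/t.$$
The letter $\kappa$ denotes constants that do not depend on $t$, $n$ or the integer $K$ chosen below. "Eventually" means almost surely from some random index on.

*Step 1: the weighted sum is asymptotically normal.* By (F2), the autocovariances of $\xi_t$ are absolutely summable. So, for nonrandom matrices $D_t$,
$$E\Big|\sum_tD_t\xi_t\Big|^2\le\kappa\sum_t|D_t|^2.\tag{A.1}$$
In particular, $\|\ell_n\|_2\le\kappa n^{-1/2}$.

For a matrix function $w$ on $(0,1]$, let $L_n(w)=n^{-1/2}\sum_{t\le n}w(t/n)\xi_t$. If $w$ is a step function, then
$$L_n(w)\xrightarrow{d}\mathcal N\Big(0,\int_0^1w(u)\Sigma w(u)'\,du\Big).\tag{A.2}$$
Indeed, deleting the last $\lceil\sqrt n\rceil$ terms of each step changes $L_n(w)$ by $o_p(1)$, by (A.1). Each remaining sum is asymptotically normal by (F3). Their joint distribution function differs from the product of its marginals by $O(\alpha_{\lceil\sqrt n\rceil})$.

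Now $\sqrt n\,\ell_n=L_n(w)$ for $w(u)=u^{-H-I}$, and $|w(u)|\le u^{\lambda-1}$ is square integrable. For any step function $w_0$, (A.1) and dominated convergence give
$$\limsup_nE|L_n(w)-L_n(w_0)|^2\le\kappa\int_0^1|w-w_0|^2.$$
Letting $w_0\to w$ in $L^2$ proves (A.2) for this $w$. It remains to show that $\sqrt n(e_n-\ell_n)\to0$ in probability.

*Step 2: a change of variable.* Let $B_t=\nabla\psi(Z_t,\theta^*)-H$. For an integer $K\ge1$, put
$$\bar B_t=\frac1K\sum_{j=0}^{K-1}B_{t+j},\qquad U_t=\sum_{j=0}^{K-1}\Big(1-\frac{j+1}K\Big)B_{t+j},\qquad \rho_t=|\bar B_t|+\frac{1+h_2(Z_t)}K.$$
These sequences are stationary and square integrable, and $B_t=\bar B_t+U_t-U_{t+1}$. By (F1), the positive number $\varepsilon=\|\rho_1\|_2$ tends to zero as $K\to\infty$. Fix any $K$ for which $4\varepsilon\le\lambda-\gamma$.

For $t\ge2$ let $P_t=(t/(t-1))^H=I+H/t+O(t^{-2})$, so that $\ell_t=P_t\ell_{t-1}+\xi_t/t$. Since $e_t\to0$, C(a) gives, eventually,
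$$\psi(Z_t,\hat\theta_{t-1})=\xi_t+A_te_{t-1},\qquad A_t=\int_0^1\nabla\psi(Z_t,\theta^*+ue_{t-1})\,du=H+B_t+o(1)h_2(Z_t).$$
Thus (2) eventually takes the form
$$e_t=P_te_{t-1}+t^{-1}\{\xi_t+(U_t-U_{t+1}+R_t)e_{t-1}\},\qquad|R_t|\le\rho_t.$$
To remove the term $U_t-U_{t+1}$, set
$$y_t=e_t-\ell_t+\frac{U_{t+1}e_t}{t+1}.$$
Substitution gives
$$y_t=(P_t+R_t/t)\,y_{t-1}+R_t\ell_{t-1}/t+v_t,\tag{A.3}$$
where
$$v_t=\Big(I-P_t-\frac{R_t}t\Big)\frac{U_te_{t-1}}t+\frac{U_{t+1}\{\xi_t+(A_t-I)e_{t-1}\}}{t(t+1)}.$$
Eventually $|v_t|\le V_t/t^2$, with
$$V_t=\kappa(|U_t|+|U_{t+1}|)\,(1+\rho_t+|\xi_t|+|B_t|+h_2(Z_t)).$$
The sequence $V_t$ is stationary, and it is integrable by the Cauchy–Schwarz inequality.

*Step 3: contraction.* By (F1), $Q_j=\rho_1+\dots+\rho_j\le2\varepsilon j$ eventually. Summation by parts then gives, eventually in $t$ and for all $n>t$,
$$\sum_{j=t+1}^n\frac{\rho_j}j\le\frac{Q_n}n+\sum_{j=t+1}^{n-1}\frac{Q_j}{j(j+1)}\le2\varepsilon\Big(1+\log\frac nt\Big).$$
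Since $|P_j|+\rho_j/j\le(1-1/j)^\lambda e^{2\rho_j/j}$ for $j\ge2$, it follows that
$$\prod_{j=t+1}^n|P_j+R_j/j|\le e^{4\varepsilon}(t/n)^{\lambda-4\varepsilon}\le2(t/n)^\gamma.$$
Iterate (A.3) from a random index beyond which all these bounds hold. The initial value contributes $O(n^{-\gamma})$ to $y_n$. Hence, almost surely,
$$\sqrt n\,|y_n|\le o(1)+2n^{1/2-\gamma}\sum_{t=2}^n\big(t^{\gamma-1}\rho_t|\ell_{t-1}|+t^{\gamma-2}V_t\big).$$
We have $E(\rho_t|\ell_{t-1}|)\le\kappa\varepsilon t^{-1/2}$ and $\frac12<\gamma<1$. So the second term on the right has mean at most $\kappa\varepsilon+o(1)$. Also $y_n-(e_n-\ell_n)=O_p(1/n)$. By Markov's inequality, for each $\eta>0$,
$$\limsup_n\Pr\{\sqrt n\,|e_n-\ell_n|>\eta\}\le\kappa\varepsilon/\eta.$$
The left side does not depend on $K$, so it is zero. This proves (4). The substitution $u=e^{-s}$ in (A.2) gives the covariance stated in LP,
$$C^*=\int_0^\infty e^{s(H+I/2)}\,\Sigma\,e^{s(H+I/2)'}\,ds.\qquad\square$$

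**Proof of Theorem 3.** (a) Let $G$ be the distribution function of the limit in Theorem 1. It is continuous, because one of the independent summands $\omega_iW_i^2$ has no atoms. By stationarity, $E\hat G(x)=\Pr\{S_b\le x\}\to G(x)$.

By the definition of the mixing coefficients, two indicators in $\hat G(x)$ whose indices differ by $k\ge b$ have covariance at most $\alpha_{k-b+1}$. Hence
$$\mathrm{Var}\,\hat G(x)\le\frac2N\Big(b+\sum_{k=1}^N\alpha_k\Big)\to0,$$
and $\hat G(x)\to G(x)$ in probability.

For small $\eta>0$, choose $x$ and $y$ with $G(x)=1-\alpha-\eta$ and $G(y)=1-\alpha+\eta$. With probability tending to one, $\hat G(x)<1-\alpha<\hat G(y)$, and then $x\le\hat g\le y$. Therefore
$$\Pr\{S_T>y\}-o(1)\le\Pr\{S_T>\hat g\}\le\Pr\{S_T>x\}+o(1).$$
The outer terms tend to $\alpha-\eta$ and $\alpha+\eta$, and $\eta$ is arbitrary.

(b) At least $\alpha N$ of the block statistics are greater than or equal to $\hat g$, so
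$$\alpha\hat g\le\frac1N\sum_{t=1}^N|S_{b,t}|.$$
Each $S_{b,t}$ is a sum of $b$ values of $m$, so the right side has mean at most $b\mu$. Markov's inequality gives
$$\Pr\{\hat g>Tm^*/2\}\le\frac{2\mu b}{\alpha m^*T},$$
which proves (5). Finally, $\hat m_T\to m^*$ in probability by Lemma A.1, so both terms on the right of (5) tend to zero. □
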